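# Instance-Optimal Target Sample Complexity of Caulking without Continuity of the Pre-Trained Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caulking adapts a frozen pre-trained model by fitting an adapter inside it. Fukuchi, Hataya and Matsui proved the error rate $n^{-2\alpha\beta/(2\alpha\beta+1)}$, up to logarithms, for one $\beta$-complex adapter followed by an $\alpha$-Hölder head. We prove a bound for any number of adapters and arbitrary measurable frozen blocks. It replaces Hölder continuity by the sensitivity of the target model to noise injected at the adapters, and it has a matching lower bound around every instance with atomless features. The Hölder exponent turns out to describe only exceptional targets. For every head definable in an o-minimal structure, and almost every adapter bias, $\alpha$ improves to $\min\{1,\alpha+1/2\}$. For deep heads, the product of the layers' Hölder exponents is replaced by a quantity that does not vanish with depth. For Hölder-smooth adapters we obtain a further improvement and show that its exponent is minimax optimal.

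## 1 Introduction

A common way to solve a task with few labels is to freeze a pre-trained network and fit a small module inside it. Fukuchi et al. (2026a) formalized this practice as *caulking*. The target regression function is approximated by $g_h\circ g_a\circ g_e$, where the feature extractor $g_e$ and the head $g_h$ are frozen, and the adapter $g_a$ is learned from $n$ target examples. For a $\beta$-complex adapter class and an $\alpha$-Hölder head, their main theorem gives

$$\mathbb E[E_Q(f_n)]\le C\,n^{-\frac{\theta\beta}{\theta\beta+1}}\,\mathrm{polylog}(n)\qquad\text{with }\theta=2\alpha, \tag{1}$$

where $E_Q$ is the squared $L^2$ error under the target distribution. Pre-training that leaves a simpler adapter to be learned therefore improves the exponent.

This bound charges the head for its worst point, even if the data rarely visit that point. It does not apply to heads with hard routing or quantization. For a head made of $K$ blocks that are each $\alpha$-Hölder, it gives $\theta=2\alpha^K$, so the guarantee deteriorates as the pre-trained model grows. It also covers only one adapter. We therefore ask:

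> Which property of the frozen model actually determines the target sample complexity of caulking?

**Contributions.** The answer is the *noise sensitivity* $S(\delta)$: the mean squared change of the target model's output when noise of size $\delta$ is added to its adapters' outputs. If $e^J$ adapters approximate each adapter class to accuracy proportional to $\delta(J)$, our estimator satisfies

$$\mathbb E[E_Q(f_n)]\lesssim\min_J\Big\{S(\delta(J))+\frac Jn\Big\} \tag{2}$$

for exactly caulkable targets (Theorem 1). No continuity is assumed, and the estimator does not know $S$. The bound implies (1). Around every instance with atomless features, it cannot be improved from the covering numbers of the adapter classes alone (Theorem 2).

We then prove a chain rule for $S$ (Theorem 3). For every covariate distribution and almost every adapter bias, it gives (1) with the following values of $\theta$, none of which can be increased. "Tame" includes all maps built from finitely many arithmetic operations, comparisons, exponentials and logarithms.

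| Frozen head | Previous $\theta$ | New $\theta$ |
|---|---|---|
| tame, $\alpha$-Hölder | $2\alpha$ | $\min\{2,1+2\alpha\}$ |
| tame, discontinuous | not covered | $1$ |
| $K$ tame $\alpha$-Hölder blocks, $\alpha>1/2$ | $2\alpha^K$ | $2$ |
| $K$ tame $\alpha$-Hölder blocks, $0<\alpha<1/2$ | $2\alpha^K$ | $1+\alpha+\dots+\alpha^{K-1}+2\alpha^K$ |

For non-degenerate $s$-smooth adapters on $[0,1]^d$, we find the minimax exponent for tame heads (Theorem 4). Roughness of the head then costs nothing in the exponent once $\alpha\ge 1/2-1/d$.

The gains in the exponent concern non-Lipschitz heads; for $\alpha=1$, the exponent in (1) is already optimal. Complete proofs are in Appendices A and B.

## 2 Related Work

**Theory of Fine-Tuning.** Our starting point is Fukuchi et al. (2026a), who also ask for an extension to several adapters. Their sequel (Fukuchi et al., 2026b) constructs a pre-training algorithm for the feature extractor. That result is complementary, since it has no frozen head. Kratsios et al. (2025) bound the generalization error of low-rank adapters through Lipschitz estimates. Li and Zhang (2026) obtain minimax rates for personalizing a black-box predictor.

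**Composite and Non-Smooth Regression.** Juditsky et al. (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020) study composite functions. The last two propagate inner errors through a uniform modulus of continuity, which produces $\theta=2\alpha$. Baraud and Birgé already obtain adaptive bounds of this type, even with an unknown outer function. Ray and Schmidt-Hieber (2016) study local rates near an irregular point of a known link. The case $\alpha=0$ of Theorem 4 contains the classical boundary estimation exponent (Korostelev and Tsybakov, 1993; Imaizumi and Fukumizu, 2019).

**Noise Injection and Average Regularity.** Stability under noise appears in PAC-Bayes and compression bounds (Langford and Caruana, 2001; Arora et al., 2018). Closest to our technique, Fathollah Pour and Ashtiani (2022) add noise between layers to compose total variation covers without Lipschitz assumptions. We use a one-sided likelihood ratio bound instead. Its loss is multiplicative, so the noise can be of the same order as the covering radius, as sharp rates require.

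Mean error estimates for irregular functions of variables with bounded density are due to Avikainen (2009) and Taguchi et al. (2022). Our almost-every-bias statements follow the viewpoint of prevalence (Hunt et al., 1992) and smoothed analysis (Spielman and Teng, 2004).

## 3 Learning with Pre-trained Model via Dithered Caulking

**Notations.** Vectors carry the Euclidean norm, $B_R$ is the centered ball of radius $R$, and $\mathrm{Leb}$ is Lebesgue measure. We write $\|\cdot\|_Q$ for the $L^2(Q_X)$ norm. All maps are measurable. Constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n\ge2$. We call a bounded map $0$-Hölder.

**Problem Setup.** The learner observes $n$ independent copies of $(X,Y)\sim Q$, where $Y=f^*(X)+\xi$. The error of a regressor is $E_Q(f)=\|f-f^*\|_Q^2$.

**Motivating Example.** Let the head be $w\mapsto\min\{1,|w|^{1/4}\}$, and let the true adapter output be uniform on $[-1,1]$. Hölder continuity bounds the squared effect of a shift $\delta$ by $\delta^{1/2}$. An effect of that size occurs on only a fraction of order $\delta$ of the inputs, and the mean squared effect is of order $\delta^{3/2}$. For a step head it is of order $\delta$, although no Hölder bound is available.

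**Caulking.** A pre-trained model consists of a feature extractor $g_e:\mathcal X\to\mathcal Z$ and frozen blocks $h_j:\mathbb R^{k_j}\to\mathcal Y_j$ for $j=1,\dots,K$. Each $\mathcal Y_j$ is a bounded subset of a Euclidean space, with $\mathcal Y_0=\{0\}$ and $\mathcal Y_K=[0,1]$. Put $Z=g_e(X)$ and $k=\sum_jk_j$.

Given adapters $g_j:\mathcal Z\times\mathcal Y_{j-1}\to\mathbb R^{k_j}$ and $z=g_e(x)$, define

$$y_0=0,\qquad w_j=g_j(z,y_{j-1}),\qquad y_j=h_j(w_j),\qquad f_g(x)=y_K. \tag{3}$$

We also write $f_g(z)$. Adapters after the first may use $z$ but need not. For $u=(u_1,\dots,u_K)\in\mathbb R^k$, the tuple $g+u$ consists of the adapters $g_j+u_j$.

**Definition 1 (Caulkability).** Let $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_K$ be a product of adapter classes. The function $f^*$ is $(\epsilon,\mathcal G)$-caulkable if $\inf_{g\in\mathcal G}\|f^*-f_g\|_Q\le\epsilon$.

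For $K=1$ this is the model of Fukuchi et al. (2026a), with head $h_1$ and a finite-dimensional adapter output.

**Dithered Caulking.** For $\delta\in[0,\infty)^K$, let $\mathsf U(\delta)$ be the law of $(U_1,\dots,U_K)$, where the $U_j$ are independent and uniform on $B_{\delta_j}\subset\mathbb R^{k_j}$. If $\delta_j=0$, then $U_j=0$.

For each $j$ and $J\in\mathbb N$, fix a net $\mathcal N_{j,J}$ of at most $e^J$ adapters such that every member of $\mathcal G_j$ is within $\eta_j(J)$ of the net in supremum norm. Write $\eta(J)=(\eta_j(J))_j$. Independently of the sample, draw $V_J\sim\mathsf U(k\eta(J))$ for $J=1,\dots,n$. The estimator $f_n$ is the function $f_{\tilde g+V_J}$ minimizing

$$\frac1n\sum_{i=1}^n\big(f_{\tilde g+V_J}(X_i)-Y_i\big)^2+\frac{\kappa(K+1)J}{n}$$

over $J\le n$ and $\tilde g\in\prod_j\mathcal N_{j,J}$. Here $\kappa=\max\{1,4\sigma^2\}$, with $\sigma$ as in Assumption 1 below.

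The shifts, named after dithering in quantization, are drawn once before training. The output is an ordinary deterministic network containing the original frozen blocks.

**Remark.** LoRA (Hu et al., 2021) corresponds to $g_j(z,y)=(W_j+\Delta W_j)y+b_j$ with $\Delta W_j$ of low rank. A position where nothing is trained corresponds to a singleton class, for which $\eta_j=0$.

## 4 Error Analysis of Dithered Caulking

**Assumption 1.** The function $f^*$ takes values in $[0,1]$, and $\mathbb E[e^{t\xi}\mid X]\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$.

**Complexity of $\mathcal G$.** We use the following form of $\beta$-complexity.

**Definition 2.** An adapter class is $\beta$-complex if its nets can be chosen with $\eta(J)\le CJ^{-\beta}\mathrm{polylog}(J)$. We always use such nets, and assign $\beta=\infty$ to singletons.

The definition of Fukuchi et al. (2026a) implies this one: cover their $J'$-th approximating class at radius $J'^{-\beta}$, with $J'=J/\mathrm{polylog}(J)$. Adding all biases $b\in B_1$ to a class preserves $\beta$-complexity for finite $\beta$.

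**Noise Sensitivity.** The next quantity takes the place of Hölder continuity.

**Definition 3.** The noise sensitivity of $g$ and its associated rate are

$$S_g(\delta)=\mathbb E_{U\sim\mathsf U(\delta)}\|f_{g+U}-f_g\|_Q^2,\qquad r_n(g)=\min_{1\le J\le n}\Big\{S_g(\delta(J))+\frac Jn\Big\},$$

where $\delta(J)=(k+1)\eta(J)$.

Only constant shifts enter $S_g$, although the approximation errors of the nets may depend on the input in any way.

**Error Bound.** Expectations below are over the sample and the dither.

**Theorem 1.** *Under Assumption 1, for arbitrary frozen blocks and every $g\in\mathcal G$,*

$$\mathbb E[E_Q(f_n)]\le 8e\,\|f^*-f_g\|_Q^2+\max\{8e,\,4\kappa(K+1)\}\;r_n(g).$$

Choosing $J=\lceil n^{1/(\gamma+1)}\rceil$ gives the following.

**Corollary 1.** *Let $\mathcal G_j$ be $\beta_j$-complex, and suppose $S_g(\delta)\le C\sum_j\delta_j^{\theta_j}$ on $[0,1]^K$, with all $\theta_j>0$. If $\gamma=\min_j\theta_j\beta_j$ is finite, then*

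$$r_n(g)\lesssim n^{-\gamma/(\gamma+1)}\mathrm{polylog}(n).$$

*There is no logarithmic factor if $\eta_j(J)\lesssim J^{-\beta_j}$ for all $j$.*

An $\alpha$-Hölder head satisfies $S_g(\delta)\le C\delta^{2\alpha}$ uniformly in $g$. This recovers (1), without knowledge of $\alpha$.

**Optimality.** For a set $\mathcal A$ of adapter tuples, let $\mathcal R_n(\mathcal A)$ be the minimax value of $\mathbb E[E_Q(\hat f)]$ over all estimators, when $f^*\in\{f_g:g\in\mathcal A\}$ and $\xi\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.

**Theorem 2.** *Fix any frozen blocks, any adapters $g$, and any atomless law of $Z$. Let $\eta_j(J)=c_jJ^{-\beta_j}$ with $c_j\ge0$ and $0<\beta_j<\infty$, and put $A=(k+1)^{1/\min_j\beta_j}$.*

1. *For every $n$ there is a product class $\mathcal G\ni g$, admitting nets with these radii, such that*
$$\mathcal R_n\big(\{g'\in\mathcal G:\|f_{g'}-f_g\|_Q^2\le r_n(g)\}\big)\ge\frac{e^{-1/(2\sigma^2)}}8\Big(\frac{r_n(g)}{2A}-\frac2n\Big).$$
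2. *If $S_g(\delta(J))\asymp J^{-\gamma}$ for some $\gamma>0$, there are one such class $\mathcal G$ and a constant $C$ such that, for all large $n$,*
$$\mathcal R_n\big(\{g'\in\mathcal G:r_n(g')\le Cr_n(g)\}\big)\asymp r_n(g)\asymp n^{-\gamma/(\gamma+1)}.$$

Part 2 shows that the lower bound does not come from alternatives that are more sensitive than $g$. The classes are constructed around $g$, and their adapters use $z$. A particular class with more structure can be easier, as Section 4.2 shows.

Take $K=1$, $h_1(w)=\min\{1,|w|^\alpha\}$ and $g\equiv0$. Then $S_g(\delta)\asymp\delta^{2\alpha}$ for $\delta\le1$, so the exponent in (1) is optimal in the worst case. This target places all of its mass at the singularity of the head. We now show that such behavior is exceptional.

**Average Regularity.** We measure the regularity of a block in the mean.

**Definition 4.** For $p,q>0$, a block $h$ is $(p,q)$-regular if for every $R$ there is $C_R$ such that

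$$\int_{B_R}\|h(w+v)-h(w)\|^p\,dw\le C_R\|v\|^q\qquad(v\in B_R).$$

We call $h$ *tame* if it is definable in an o-minimal expansion of the real field. By Wilkie (1996), this includes networks built from ReLU, softmax, normalization, real powers, hard routing and finite quantization. The next proposition collects estimates that are standard in analysis and tame geometry.

**Proposition 1.** *Let $h$ be bounded and $\alpha$-Hölder, with $\alpha\in[0,1]$, and let $p\ge1$.*

1. *If $h\in W^{1,p}_{\rm loc}$, it is $(p,p)$-regular.*
2. *If $h$ has locally bounded variation, it is $(p,1+\alpha(p-1))$-regular.*
3. *If $h$ is tame, it has locally bounded variation and is $(p,\min\{p,1+\alpha p\})$-regular. When $p(1-\alpha)=1$, the last bound holds with an extra factor $\ln(e+1/\|v\|)$.*

**Theorem 3 (Chain rule).** *Set $\theta_{K+1}=2$, and suppose $h_j$ is $(\theta_{j+1},\theta_j)$-regular for each $j$. Let the adapters $g_j$ be bounded, and Lipschitz in $y$ uniformly in $z$. For any law of $Z$ and $b\sim\mathsf U(1,\dots,1)$,*

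$$\mathbb E_b\,S_{g+b}(\delta)\le C\sum_{j=1}^K\delta_j^{\theta_j}\qquad(\delta\in[0,1]^K).$$

*Hence, for $\beta_j$-complex classes and finite $\gamma=\min_j\theta_j\beta_j$, almost every $b$ satisfies*

$$r_n(g+b)\le C_b\,n^{-\gamma/(\gamma+1)}\mathrm{polylog}(n)\qquad\text{for all }n.$$

The Lipschitz condition is vacuous for $K=1$. In that case we obtain a direct improvement of (1).

**Corollary 2.** *Let $K=1$, let $\mathcal G$ be a $\beta$-complex class of bounded adapters, and let the head be tame and $\alpha$-Hölder with $\alpha\in[0,1]$. Put $\bar\alpha=\min\{1,\alpha+1/2\}$, and run dithered caulking on $\mathcal G+B_1$. Under Assumption 1, for every $g\in\mathcal G$ and almost every $b\in B_1$,*

$$\mathbb E[E_Q(f_n)]\le8e\,\|f^*-f_{g+b}\|_Q^2+C_b\,n^{-\frac{2\bar\alpha\beta}{2\bar\alpha\beta+1}}\mathrm{polylog}(n).$$

*If $g(Z)$ has a bounded density, this also holds at $b=0$.*

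### 4.1 Example: Compositional Heads

Consider one trained adapter followed by $K$ frozen blocks. The classes $\mathcal G_2,\dots,\mathcal G_K$ are singletons, and $b_2,\dots,b_K$ are known frozen biases. For almost every $b$, Theorem 3 gives (1) with $\theta=\theta_1$. Proposition 1 evaluates this exponent.

- If all blocks are in $W^{1,2}_{\rm loc}$, or are tame and $\alpha$-Hölder with $\alpha>1/2$, then $\theta_1=2$ at every depth.
- If block $j$ is $\alpha_j$-Hölder and has locally bounded variation, then $\theta_1=1+\prod_j\alpha_j$, in place of $2\prod_j\alpha_j$. In particular, $\theta_1\ge1$ for all tame blocks.
- If the blocks are tame and $\alpha$-Hölder with $0<\alpha<1/2$, then $\theta_j=1+\alpha\theta_{j+1}$. Thus $\theta_1=1+\alpha+\dots+\alpha^{K-1}+2\alpha^K$.

Appendix B.1 shows that the values in the table of Section 1 are attained.

These bounds matter for scaling laws. Suppose that, as the source sample size $m$ grows, the adapter becomes $\beta_m$-complex with increasing $\beta_m$ while the head acquires more blocks. The Hölder analysis can then give an exponent tending to zero. For tame blocks and almost every bias, the exponent is at least $\beta_m/(\beta_m+1)$. In the first case above it is $2\beta_m/(2\beta_m+1)$. The multiplicative constants may depend on $m$.

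### 4.2 Example: Hölder Adapters

A smooth adapter can be resolved finely only where the head is sensitive, which gives a further gain.

Let $K=1$, $\mathcal Z=[0,1]^d$, $s\ge1$ and $B,M\ge2$. Let $\mathcal H^s(B)$ consist of the maps into $\mathbb R^k$ whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, those of top order being $(s-\lceil s\rceil+1)$-Hölder with constant $B$. Let $\mathcal H^s(B,M)$ be the subclass satisfying $\mathrm{Leb}(g^{-1}(E))\le M\,\mathrm{Leb}(E)$ for all Borel sets $E$. Define

$$\lambda=\min\Big\{\frac{2s}{2s+d},\ \frac{(1+2\alpha)s}{(1+2\alpha)s+d-1}\Big\}.$$

**Theorem 4.** *Let $\alpha\in[0,1]$.*

1. *Let the head be tame and $\alpha$-Hölder, let $Z$ have density at most $M$, and let Assumption 1 hold. A locally refined version of dithered caulking satisfies*
$$\mathbb E[E_Q(f_n)]\le Cn^{-\lambda}\ln^3n$$
*uniformly over $f^*=f_g$ with $g\in\mathcal H^s(B,M)$. For every $g\in\mathcal H^s(B-1)$, the same bound holds for $f^*=f_{g+b}$ on average over $b\sim\mathsf U(1)$. For fixed $d,k,s,B,M$, the estimator uses polynomially many arithmetic operations and head evaluations.*
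2. *For $k=1$ and uniform $Z$, there is a fixed tame $\alpha$-Hölder head for which $\mathcal R_n(\mathcal H^s(B,M))\ge cn^{-\lambda}$.*

Thus the Lipschitz-head exponent $2s/(2s+d)$ holds for all tame $\alpha$-Hölder heads exactly when $\alpha\ge1/2-1/d$. For comparison, (1) gives $2\alpha s/(2\alpha s+d)$. With $s=2$, $d=4$ and $\alpha=1/4$, the rate improves from $n^{-1/5}$ to $n^{-1/2}$, up to logarithms.

## 5 Extension to Classification

**Setup and Algorithm.** Let $Y\in\{0,1\}$ and $f^*(x)=Q(Y=1\mid X=x)$. By Hoeffding's lemma, Assumption 1 holds with $\sigma^2=1/4$. We use the classifier $\mathbf 1\{f_n>1/2\}$.

**Error Analysis.** Suppose $Q(0<|f^*(X)-1/2|\le t)\le Ct^q$ for all $t>0$. The case $q=0$ imposes no restriction.

**Theorem 5.** *For every $g\in\mathcal G$, the expected excess classification error is at most*

$$C'\big(\|f^*-f_g\|_Q^2+r_n(g)\big)^{\frac{1+q}{2+q}}.$$

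For $q=0$, in the setting of Corollary 2, this replaces $\alpha$ by $\bar\alpha$ in the classification rate of Fukuchi et al. (2026a).

## 6 Proof Sketch

Theorem 1 combines two statements. The first is a standard bound for complexity regularization (Barron, 1991; Zhang, 2006).

**Proposition 2.** *Let $\{f_a\}$ be a finite family of $[0,1]$-valued functions, with weights satisfying $\sum_ae^{-L_a}\le1$. Under Assumption 1, a minimizer $\hat a$ of $n^{-1}\sum_i(f_a(X_i)-Y_i)^2+\kappa L_a/n$ satisfies*

$$\mathbb E\|f_{\hat a}-f^*\|_Q^2\le4\min_a\big\{\|f_a-f^*\|_Q^2+\kappa L_a/n\big\}.$$

The second replaces the continuity argument.

**Proposition 3.** *Fix $z$ and $\rho\ge1$. Suppose that, for every $j$,*

$$\sup_y\|g'_j(z,y)-g_j(z,y)\|+\delta'_j\le\delta_j\le\rho\,\delta'_j.$$

*If $U'\sim\mathsf U(\delta')$ and $U\sim\mathsf U(\delta)$, then every $\psi\ge0$ satisfies*

$$\mathbb E\,\psi(f_{g'+U'}(z))\le\rho^k\,\mathbb E\,\psi(f_{g+U}(z)).$$

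With $\rho=1+1/k$, a noisy net point is at most $e$ times as likely as the noisy true network to produce any given set of outputs. This factor does not depend on the depth, the dimensions or the blocks.

For Theorem 2, we pick a shift whose effect is at least average and switch it on or off on each of many regions of $\mathcal Z$. For Theorem 3, we integrate over one bias at a time. Each integration turns a moment of the output perturbation of a block into a different moment of its input perturbation.

## 7 Conclusion

Given the covering numbers of the adapter classes, noise sensitivity determines the target sample complexity of caulking. The Hölder bound is its worst case. For tame non-Lipschitz heads, almost every bias gives a strictly better exponent, and depth cannot drive that exponent to zero.

**Open question.** General dithered caulking searches exponentially large nets, and the polynomial cost in Theorem 4 has a degree that grows with the dimensions. It remains open whether gradient-based training of neural adapters can attain (2).

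## A Missing Proofs

### A.1 Proof of Theorem 1

Give each candidate at level $J$ the weight $(K+1)J$. There are at most $e^{KJ}$ such candidates and $\sum_{J\ge1}e^{-J}<1$, so Proposition 2 applies conditionally on the dither.

Fix $g$ and $J$. Choose a net point $\tilde g$ with $\|\tilde g_j-g_j\|_\infty\le\eta_j(J)$ for all $j$. This choice does not depend on the dither, so

$$\mathbb E[E_Q(f_n)]\le4\,\mathbb E\|f_{\tilde g+V_J}-f^*\|_Q^2+\frac{4\kappa(K+1)J}n.$$

For each $x$, apply Proposition 3 with $\delta'=k\eta(J)$, $\delta=\delta(J)$, $\rho=1+1/k$ and $\psi(t)=(t-f^*(x))^2$. Since $\rho^k\le e$, integration over $x$ gives

$$\mathbb E\|f_{\tilde g+V_J}-f^*\|_Q^2\le e\,\mathbb E\|f_{g+U}-f^*\|_Q^2\le2e\,S_g(\delta(J))+2e\,\|f_g-f^*\|_Q^2.$$

Minimize over $J$. ∎

### A.2 Proof of Proposition 2

Put $D_a=f_a-f^*$ and $\ell_a=D_a(X)^2-2\xi D_a(X)$, and let $\bar\ell_a$ be the sample mean of $\ell_a$. Then $\hat a$ minimizes $\bar\ell_a+\kappa L_a/n$. Since $\kappa\ge\max\{1,4\sigma^2\}$ and $|D_a|\le1$,

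$$\mathbb E[e^{-\ell_a/\kappa}\mid X]\le e^{-D_a(X)^2/(2\kappa)}\le1-\frac{D_a(X)^2}{4\kappa}.$$

Thus $\mathbb Ee^{-\ell_a/\kappa}\le e^{-\|D_a\|_Q^2/(4\kappa)}$. By independence,

$$\mathbb E\sum_a\exp\Big(\frac n\kappa\Big(\frac{\|D_a\|_Q^2}4-\bar\ell_a\Big)-L_a\Big)\le1.$$

Keep only the term $\hat a$ and use Jensen's inequality. For every fixed $a$ this gives

$$\tfrac14\mathbb E\|D_{\hat a}\|_Q^2\le\mathbb E[\bar\ell_{\hat a}+\kappa L_{\hat a}/n]\le\|D_a\|_Q^2+\kappa L_a/n.\qquad∎$$

### A.3 Proof of Proposition 3

For fixed $z$, the sequence $(w_1,\dots,w_K)$ in (3) is a Markov chain under either noisy network. Given a preceding state $y$, the next state is uniform on $g'_j(z,y)+B_{\delta'_j}$ in the first network, and on $g_j(z,y)+B_{\delta_j}$ in the second.

If $\delta_j>0$, the first ball is contained in the second, whose volume is at most $\rho^{k_j}$ times larger. If $\delta_j=0$, the two transitions are the same point mass. In both cases the first transition kernel is at most $\rho^{k_j}$ times the second, as a measure.

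Integrating successively over $w_K,\dots,w_1$, the first path law is at most $\rho^k$ times the second. Apply this to $\psi(h_K(w_K))$. ∎

### A.4 Proof of Theorem 2

**A hypercube around $g$.** Write $S_J=S_g(\delta(J))$. Given $J,N\ge1$ and $0<T\le S_J$, choose $u$ with $\|u_j\|\le\delta_j(J)$ such that $\Delta=f_{g+u}-f_g$ satisfies $\|\Delta\|_Q^2\ge S_J$. Such a $u$ exists because $S_J$ is an average over these shifts.

The measure $\Delta^2\,dQ_Z$ is atomless, so there are disjoint sets $A_1,\dots,A_N\subset\mathcal Z$, each of mass $T/N$. For $\omega\in\{0,1\}^N$, define

$$g^\omega_j(z,y)=g_j(z,y)+u_j\sum_i\omega_i\mathbf 1_{A_i}(z).$$

Then $f_{g^\omega}=f_g+\sum_i\omega_i\mathbf 1_{A_i}\Delta$ and $\|f_{g^\omega}-f_g\|_Q^2\le T$. By Lemma 1 in Appendix A.8,

$$\mathcal R_n(\{g^\omega\})\ge\frac T8\exp\Big(-\frac{nT}{2\sigma^2N}\Big). \tag{4}$$

The definition of $A$ also gives

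$$\|g^\omega_j-g_j\|_\infty\le\eta_j(J')\qquad\text{whenever }J\ge AJ'. \tag{5}$$

**Part 1.** Let $r=r_n(g)\le2$, $J=\lfloor nr/2\rfloor$ and $N=\lfloor J/A\rfloor$. Then $N\ge nr/(2A)-2$, so the claim is trivial if $N=0$. Otherwise $1\le J\le n$, and

$$S_J\ge r-J/n\ge r/2\ge N/n.$$

Use the hypercube with $T=N/n$, and set $\mathcal G_j=\{g_j^\omega\}_\omega$. For $J'\le J/A$, the singleton $\{g_j\}$ is an admissible net by (5). For $J'>J/A$, the whole class has at most $2^N\le e^{J'}$ elements. Now (4) proves the claim.

**Part 2.** For each power of two $J\ge2A$, take a hypercube with $N_J=\lfloor J/(2A)\rfloor$ and $T=S_J$. Let $\mathcal G_j$ be the union of their $j$-th components.

Fix $J'$. By (5), $g_j$ covers all hypercubes with $J\ge AJ'$. The remaining ones satisfy $\sum N_J\le J'$, so together with $g_j$ they have at most $1+\sum(2^{N_J}-1)\le2^{J'}$ elements. Hence the required nets exist.

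The hypothesis gives $r_n(g)\asymp n^{-\gamma/(\gamma+1)}$. Take a power of two $J\asymp n^{1/(\gamma+1)}$. Then $nS_J/N_J\asymp1$, and the right side of (4) is of order $r_n(g)$.

It remains to bound $r_n(g^\omega)$ on this hypercube. Put $J''=\lfloor2^{-1/\min_j\beta_j}J\rfloor$. For large $n$ we have $2\delta_j(J)\le\delta_j(J'')\le\rho\,\delta_j(J)$ with a constant $\rho$. Proposition 3 gives

$$\mathbb E_{U\sim\mathsf U(\delta(J))}\|f_{g^\omega+U}-f_g\|_Q^2\le\rho^kS_{J''}.$$

Therefore $S_{g^\omega}(\delta(J))\le2\rho^kS_{J''}+2S_J\lesssim J^{-\gamma}$, and so $r_n(g^\omega)\le Cr_n(g)$. This proves the lower bound. The upper bound is Theorem 1. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

Let $(w_j,y_j)$ and $(w'_j,y'_j)$ be the states of $g+b$ and $g+b+U$ at input $Z$, where $U\sim\mathsf U(\delta)$. The bias $b_j$ cancels in

$$v_j=w'_j-w_j=g_j(Z,y'_{j-1})-g_j(Z,y_{j-1})+U_j.$$

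Condition on $Z,U,b_1,\dots,b_{j-1}$. Then $v_j$ is fixed and $w_j$ is uniform on a unit ball. Both lie in $B_R$, where $R=2\max_j\|g_j\|_\infty+1$.

Put $M_j=\mathbb E\|y'_j-y_j\|^{\theta_{j+1}}$, so that $M_0=0$. Regularity of $h_j$ and the Lipschitz property of $g_j$ give

$$M_j\le C\,\mathbb E\|v_j\|^{\theta_j}\le C'\big(M_{j-1}+\delta_j^{\theta_j}\big).$$

Since $M_K=\mathbb E_bS_{g+b}(\delta)$, the first claim follows by induction.

Taking $J=\lceil n^{1/(\gamma+1)}\rceil$ gives $\mathbb E_br_n(g+b)\le\varphi_n:=Cn^{-\gamma/(\gamma+1)}\ln^an$ for some $a\ge0$. The series $\sum_{\ell\ge1}\ell^{-2}r_{2^\ell}(g+b)/\varphi_{2^\ell}$ has finite mean, so it is finite for almost every $b$. Since $r_n$ is nonincreasing in $n$, we obtain $r_n(g+b)\le C_b\varphi_n\ln^2n$ for all $n$. This proves Theorem 3.

For Corollary 2, Proposition 1(3) with $p=2$ gives $\mathbb E_bS_{g+b}(\delta)\le C\delta^{2\bar\alpha}\ln(e+1/\delta)$. If $g(Z)$ has a bounded density, integrating against it gives the same bound for $S_g(\delta)$. Apply the preceding paragraph and Theorem 1. ∎

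### A.6 Proof of Proposition 1

Part 1 is the usual translation estimate for Sobolev functions. The corresponding estimate for functions of bounded variation is $(1,1)$-regularity. Multiplying its integrand by $\|h(w+v)-h(w)\|^{p-1}\le C\|v\|^{\alpha(p-1)}$ gives Part 2.

For Part 3, we use the uniform monotonicity theorem: in a definable family of univariate functions, the number of monotone pieces is uniformly bounded (van den Dries and Miller, 1996, Section 4). Each coordinate of $h$ therefore has uniformly bounded variation on lines parallel to the axes. Hence $h$ has locally bounded variation.

Next let $t=\|v\|\in(0,1]$; larger $t$ is covered by boundedness. With $D$ as in Lemma 2, split $B_R$ into $\{D\le t\}$ and the shells $\{r<D\le2r\}$ for $r=t,2t,4t,\ldots<1$. That lemma gives

$$\int_{B_R}\|h(w+v)-h(w)\|^p\,dw\lesssim t^{1+\alpha p}+t^p\sum_r r^{1-(1-\alpha)p}.$$

Summing the geometric series proves the claim, with a logarithm when its ratio is one. ∎

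### A.7 Proof of Theorem 5

We use the comparison argument of Audibert and Tsybakov (2007). Wherever the classifier differs from the Bayes rule, $|f^*-1/2|\le|f_n-f^*|$, and the excess error is the integral of $2|f^*-1/2|$ over that set. Splitting the set at $|f^*-1/2|=t$ bounds the excess error by $2Ct^{1+q}+2E_Q(f_n)/t$. Take expectations, optimize over $t$, and apply Theorem 1. ∎

### A.8 Auxiliary Lemmas

The first lemma is a form of Assouad's lemma (Tsybakov, 2009, Chapter 2).

**Lemma 1.** *Let $f_\omega=f_0+\sum_{i=1}^N\omega_i\Delta_i$ for $\omega\in\{0,1\}^N$, where the $\Delta_i$ have disjoint supports, and put $a_i=\|\Delta_i\|_Q^2$. Under $N(0,\sigma^2)$ noise, the minimax risk over this family is at least $\frac18\sum_ia_ie^{-na_i/(2\sigma^2)}$.*

*Proof.* Consider two vertices that differ only in coordinate $i$. For any function, its two squared errors on the support of $\Delta_i$ sum to at least $a_i/2$. The two sample laws $P,P'$ have Kullback–Leibler divergence $na_i/(2\sigma^2)$. The Bretagnolle–Huber inequality gives $\int\min(dP,dP')\ge\frac12e^{-na_i/(2\sigma^2)}$. So the average of the two risks on that support is at least $\frac18a_ie^{-na_i/(2\sigma^2)}$. Average over the other coordinates and sum over $i$. ∎

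The second lemma uses classical arguments of tame geometry, including Vitushkin's counting argument (see Yomdin and Comte, 2004).

**Lemma 2.** *Let $h$ be a bounded, tame, $\alpha$-Hölder map on $\mathbb R^k$. There is a $1$-Lipschitz function $D:\mathbb R^k\to[0,1]$ such that, for all $w$, $v\ne0$ and $r>0$,*

$$\|h(w+v)-h(w)\|\le C\|v\|\big(\|v\|+D(w)\big)^{\alpha-1},\qquad\mathrm{Leb}\{w\in B_R:D(w)\le r\}\le C_Rr.$$

*Proof.* We use two facts from van den Dries and Miller (1996, Section 4).

- By $C^2$ cell decomposition, there is a closed definable null set $\Sigma$ such that, on each component of its complement, $h$ is $C^2$ and every first and second partial derivative of every coordinate has constant sign in $\{-,0,+\}$.
- The members of a definable family of sets have a uniformly bounded number of connected components.

Set $D(w)=\min\{1,\mathrm{dist}(w,\Sigma)\}$.

For $w\notin\Sigma$, let $\varphi(t)$ be a coordinate of $h(w+te_i)$, for $|t|<D(w)$. Its derivative is monotone and has constant sign, so $|\varphi'|\ge|\varphi'(0)|$ on one half of this interval. Hölder continuity then gives $D(w)|\varphi'(0)|\le CD(w)^\alpha$. Hence $\|\nabla h(w)\|\le CD(w)^{\alpha-1}$. The first inequality follows from the mean value inequality if $\|v\|<D(w)/2$, and from Hölder continuity otherwise.

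For the second inequality we may assume $r<1$. Choose a cubical grid of mesh $r$ whose vertices avoid $\Sigma$. A closed grid cube meeting $\Sigma$ has a face of minimal dimension $i\ge1$ meeting $\Sigma$. The relative boundary of this face misses $\Sigma$. Its relative interior therefore contains a whole component of $\Sigma\cap F$, where $F$ is the flat spanned by the face.

Only $O(r^{i-k})$ grid flats of dimension $i$ meet a fixed ball. Each contributes a bounded number of components, and each face belongs to at most $2^k$ cubes. Thus $O(r^{1-k})$ cubes cover $\Sigma\cap B_{R+1}$, and their $r$-neighborhoods have total volume $O(r)$. ∎

## B Detailed Examples

### B.1 Compositional Heads

Let $0<\alpha<1/2$ and $h_j(w)=\min\{1,|w|^\alpha\}$ on $\mathbb R$. Let $Z$ be uniform on $[-3,3]^K$ and $g_j(z,y)=y+z_j$. Fix any $b\in[-1,1]^K$, and take $\delta=(\delta_1,0,\dots,0)$ with $\delta_1\le1$.

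Use the notation of Appendix A.5, and condition on $U,Z_1,\dots,Z_{j-1}$. Then $v_j$ is fixed with $|v_j|\le1$, and $w_j$ is uniform on an interval of length $6$ containing $[-1,2]$. On the event $|w_j|\le|v_j|/4$,

$$|y'_j-y_j|\ge\big((3/4)^\alpha-(1/4)^\alpha\big)|v_j|^\alpha.$$

Hence $\mathbb E|y'_j-y_j|^{\theta_{j+1}}\gtrsim\mathbb E|v_j|^{\theta_j}$, where $\theta_j=1+\alpha\theta_{j+1}$. Every $\theta_{j+1}$ exceeds $1/(1-\alpha)$, so Proposition 1(3) gives the reverse inequality. Since $v_1=U_1$ and $v_{j+1}=y_j'-y_j$, we obtain $S_{g+b}(\delta)\asymp\delta_1^{\theta_1}$.

The same computation gives exponent $2$ for the blocks $\min\{1,\max\{w,0\}\}$, and exponent $1$ for a single step head. By Theorem 2(2), no entry in the last column of the table in Section 1 can be increased.

### B.2 Hölder Adapters: Proof of Theorem 4(1)

**Estimator.** Write $h=h_1$. Consider dyadic cubes of side $\tau=2^{-\ell}$, for $0\le\ell\le\bar\ell=\lceil\log_2(Mn)/d\rceil$. Round Taylor coefficients to a grid of mesh $2^{-s\bar\ell}$. This gives, for each cube $I$ of level $\ell$, a set $\mathcal P_I$ of at most $n^C$ polynomial maps that approximates every $g\in\mathcal H^s(B)$ uniformly on $I$ to within $\eta_\ell=C_1\tau^s$.

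Draw $V_\ell\sim\mathsf U(k\eta_\ell)$. A candidate consists of a dyadic partition $\Pi$ and a choice $P_I\in\mathcal P_I$ for each cell. Its adapter equals $P_I+V_\ell$ on a cell $I$ of level $\ell$.

There are at most $n^{C'}$ pairs $(I,P_I)$. Hence the weights $L=C_2|\Pi|\ln n$ satisfy the condition of Proposition 2 for large $C_2$. Let $f_n$ be the penalized least squares estimator. Its criterion is additive over cells, so dynamic programming on the dyadic tree computes it with polynomially many operations, as in Donoho (1997).

**A localized bound.** For a cube $I$ of level $\ell$, define

$$S_I=\mathbb E_{U\sim\mathsf U((k+1)\eta_\ell)}\int_I\big(h(g(z)+U)-h(g(z))\big)^2\,dQ_Z(z),\qquad\Lambda_\ell=\sum_{I\text{ of level }\ell}\min\{S_I,1/n\}.$$

Starting from $[0,1]^d$, split a cube whenever $S_I>1/n$. This stops by level $\bar\ell$, where $S_I\le Q_Z(I)\le1/n$. The resulting partition satisfies

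$$|\Pi|\le1+2^dn\sum_\ell\Lambda_\ell,\qquad\sum_{I\in\Pi}S_I\le\sum_\ell\Lambda_\ell.$$

On each cell choose $P_I$ within $\eta_\ell$ of $g$. By Proposition 3, the expected squared error of this candidate on $I$ is at most $eS_I$. Proposition 2 now gives

$$\mathbb E[E_Q(f_n)]\le C\ln n\,\Big(\frac1n+\sum_{\ell\le\bar\ell}\Lambda_\ell\Big). \tag{6}$$

**Bounding $\Lambda_\ell$.** Put $\theta=\min\{2,1+2\alpha\}$. The definition of $\lambda$ and the condition $s\ge1$ imply

$$2s(1-\lambda)\ge d\lambda,\qquad\theta s(1-\lambda)\ge(d-1)\lambda,\qquad2s+2\alpha-1\ge\theta s. \tag{7}$$

For $g\in\mathcal H^s(B,M)$, Lemma 2 and Proposition 1(3) give

$$\mathrm{Leb}\{z:D(g(z))\le r\}\le Cr,\qquad\sum_{I\text{ of level }\ell}S_I\le C\tau^{\theta s}\ln n. \tag{8}$$

Group the cubes of level $\ell$ by $D_I=\inf_ID\circ g$. Since $s\ge1$, the function $D\circ g$ varies by at most $C\tau$ on each cube. We bound each group using $\min\{x,y\}\le x^\lambda y^{1-\lambda}$.

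By (8), there are $O(\tau^{1-d})$ cubes with $D_I\le\tau$. By (7), their contribution to $\Lambda_\ell$ is at most a constant times

$$\min\{\tau^{1-d}/n,\ \tau^{\theta s}\ln n\}\le n^{-\lambda}\tau^{\theta s(1-\lambda)-(d-1)\lambda}(\ln n)^{1-\lambda}\lesssim n^{-\lambda}\ln n.$$

Now let $r\in\{\tau,2\tau,\dots,1/2\}$. The cubes with $r<D_I\le2r$ have total volume $O(r)$, so there are $O(r\tau^{-d})$ of them. By Lemma 2, their values $S_I$ sum to $O(\tau^{2s}r^{2\alpha-1})$. Using $\tau\le r\le1$ and (7), their contribution is at most a constant times

$$\Big(\frac{r\tau^{-d}}n\Big)^\lambda\big(\tau^{2s}r^{2\alpha-1}\big)^{1-\lambda}\le n^{-\lambda}\,r^{(2s+2\alpha-1)(1-\lambda)-(d-1)\lambda}\le n^{-\lambda}.$$

There are $O(\ln n)$ groups, so $\Lambda_\ell\lesssim n^{-\lambda}\ln n$. Substitution in (6) proves the bound.

For $g+b$ with $g\in\mathcal H^s(B-1)$, both inequalities in (8) hold in expectation over $b$, by Fubini's theorem. Each group was bounded by a minimum of two terms that are linear in the left sides of (8). Since $\mathbb E\min\{x,y\}\le\min\{\mathbb Ex,\mathbb Ey\}$, the same proof gives the averaged bound. ∎

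### B.3 Hölder Adapters: Proof of Theorem 4(2)

Put $\bar w=\min\{1,\max\{w,0\}\}$ and $h(w)=(\bar w+\bar w^\alpha)/2$, with the convention $0^0=0$. This head is tame, nondecreasing and $\alpha$-Hölder.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. For disjoint cubes in $[0,1]^d$ of side $\tau\le1/4$ and centers $z^i$, set $t=c\tau^s$ and

$$g^\omega(z)=z_1-\tfrac12+t\sum_i\omega_i\,\phi\big((z-z^i)/\tau\big).$$

For small $c$ we have $t\le\tau/2$, $g^\omega\in\mathcal H^s(2)$ and $\partial_1g^\omega\ge1/2$. Hence $g^\omega\in\mathcal H^s(2,2)$. The functions $h\circ g^\omega$ have the form required in Lemma 1. We use two placements of the cubes.

First, place $\asymp\tau^{-d}$ cubes in $\{z_1\ge3/4\}$. There $g^\omega\in[1/4,3/4]$, an interval on which $h'\asymp1$. Thus $a_i\asymp\tau^{2s+d}$. Taking $\tau^{2s+d}\asymp1/n$ gives the lower bound $cn^{-2s/(2s+d)}$. This suffices when $\alpha\ge1/2$.

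Second, for $\alpha<1/2$, center $\asymp\tau^{1-d}$ cubes on $\{z_1=1/2\}$. Monotonicity of $h$ and Proposition 1(3) give

$$a_i\le\tau^{d-1}\int_{-1}^1\big(h(w+t)-h(w)\big)^2dw\lesssim\tau^{d-1}t^{1+2\alpha}.$$

Conversely, consider the part of the cube where the bump equals one and $z_1-1/2\in[-t/2,0]$. It has volume $\asymp\tau^{d-1}t$, and switching $\omega_i$ changes the output there by at least $(t/2)^\alpha/2$. Hence $a_i\asymp\tau^{(1+2\alpha)s+d-1}$.

Choose $\tau$ so that $a_i\asymp1/n$. Lemma 1 gives a lower bound of order

$$\tau^{1-d}/n\asymp n^{-\frac{(1+2\alpha)s}{(1+2\alpha)s+d-1}}.$$

The larger of the two lower bounds is of order $n^{-\lambda}$. ∎
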